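\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\usepackage{booktabs,array}
\usepackage[most]{tcolorbox}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\Prob}{\mathcal P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
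\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtcolorbox{orientation}{colback=black!3,colframe=black!25,
 boxrule=.35pt,arc=0pt,breakable}

\title{\textbf{Martingale suprema and the widths\\
of the realized square-function metric}\\
\large From a fixed measure to an optimal intrinsic bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quadratic variations of the differences of $m$ real martingales define a
random Euclidean pseudometric $d$ on their index set $T$. Bednorz and
{\L}ochowski bound suprema of predictable Gaussian sums through the masses of
$d$-balls under a measure fixed in advance, and show that this measure cannot
be chosen after the noise. We determine the best bound that uses the realized
metric space alone. If $w_n(d)$ are its Kolmogorov widths, then every family
of $m\ge2$ real local martingales starting at zero, with arbitrary jumps,
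satisfies
\[
 \Big\|\sup_s\osc_T M_s\Big\|_{L^p}
 \le Cp\,\Big\|\sum_{n\le\log_2m}w_n(d)\Big\|_{L^p},\qquad 1\le p<\infty.
\]
At $p=1$ this is optimal for each geometry separately. Every Euclidean set with
at most $m/2$ points is, after indices at distance zero are identified, the
realized space of a family of jump martingales that attains the bound up to a
numerical factor. Predictable Gaussian sums attain it along regular width
sequences, such as $n^{-\alpha}$ with $\alpha>1/2$. We deduce an upper
Burkholder--Davis--Gundy inequality in every Banach space, in terms of the sum
of the approximation numbers of the square-function operator. The It\^o
integral exists in every separable Banach space when this sum is almost surely
finite. The main estimate comes from a deterministic inequality.
\end{abstract}

\tableofcontents

\section*{Reading guide}
The theorems are stated in Section~\ref{sec:setting}. The upper bound occupies
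Sections~\ref{sec:algebra}--\ref{sec:moments}. Its optimality is proved in
Section~\ref{sec:lower}, which can be read independently.
Section~\ref{sec:consequences} treats covering numbers and Banach spaces. The
appendix contains the examples with Gaussian noise.

\medskip
\noindent\textbf{Notation at a glance}
\begin{center}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}p{.19\textwidth}p{.74\textwidth}@{}}
\toprule
Symbol & Meaning\\
\midrule
$T$; $m$; $J$ & Index set; its cardinality $m\ge2$; $J=\lfloor\log_2m\rfloor$.\\
$d$; $\Delta_d$ & Quadratic-variation pseudometric on $T$; its diameter.\\
$w_n(d)$; $\W_m(d)$ & Kolmogorov widths; the sum of the first $J$ of them.\\
$\Prob(T)$; $e_t$ & Probability vectors in $\R^T$; the unit vector at $t$.\\
$|\cdot|$; $C$ & Euclidean norm or cardinality; a numerical constant, not always the same.\\
\bottomrule
\end{tabular}
\end{center}

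\section{Introduction: from a fixed measure to a shape}

For one real martingale, the Burkholder--Davis--Gundy (BDG) inequality bounds
the maximum by the realized square function. For a family $M(t)$, $t\in T$, the
corresponding object is the random pseudometric
\[
 d(t,u)=[M(t)-M(u)]_\infty^{1/2}.
\]
It is natural to look for an inequality
\begin{equation}\label{eq:question}
 \E\sup_s\osc_TM_s\le\E\,\Psi(d),\qquad
 \osc_TM_s=\max_{t,u\in T}|M_s(t)-M_s(u)|,
\end{equation}
in which $\Psi$ is \emph{intrinsic}. By this we mean that $\Psi$ depends on $d$
only through the isometry class of the metric space obtained by identifying
indices at distance zero. Entropy integrals and optimized majorizing-measure
integrals are intrinsic. When $d$ is deterministic and the martingales are
continuous, the terminal field is Gaussian, and Talagrand's theorem
\cite{Talagrand} identifies the best $\Psi$.

Bednorz and {\L}ochowski \cite{BL} prove a majorizing-measure bound for random
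$d$. Their measure is attached to the labels $t$ before the noise is observed,
so the bound is not intrinsic. In their appendix they show that optimizing the
measure after the noise makes it false. This leaves the question of what the
correct intrinsic functional is. The answer is:
\begin{center}
\emph{Add up the Kolmogorov widths of the realized metric space.}
\end{center}
The reason is that an adapted family can turn each new direction of its
geometry into a gain comparable to the width in that direction, and can collect
all these gains at one index. The main work is to show that it cannot do better.

\subsection{Historical background}

Nishiyama \cite{Nishiyama} and van der Vaart and van Zanten \cite{VZ} obtain
entropy and majorizing-measure bounds for continuous martingales whose metric
is at most a random multiple of a deterministic one. Block, Dagan and Rakhlin
\cite{BDR} use path-dependent balls and a fixed measure for Rademacher trees.
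The closest work is \cite{BL}. For real predictable Gaussian sums, and for
continuous local martingales, it gives
\begin{equation}\label{eq:BL}
 \E\sup_s\osc_TM_s\le C\,\E\max_t\int_0^{\Delta_d}
 \sqrt{\log\frac{e}{\mu(B_d(t,r))}}\,dr
\end{equation}
for each deterministic probability $\mu$ of full support. All these results
use a deterministic structure on the index set.

In Banach spaces the corresponding assumption is geometric. The bound by
$(\sum_i\|\xi_i\|^2)^{1/2}$ for martingale differences $\xi_i$ characterizes
spaces with an equivalent $2$-smooth norm \cite{Pisier}. In UMD spaces the
right square function is a Gaussian norm, by van Neerven, Veraar and Weis
\cite{NVW} for It\^o integrals and by Yaroslavtsev \cite{Yaroslavtsev} for
general martingales. Neither theory covers $C[0,1]$ or gives dimension-free
bounds in $\ell^\infty_m$, which is where suprema are measured. The difference
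between deterministic and adapted integrands also appears in the recent
counterexample of Veraar and van Winden \cite{VW} to continuity of stochastic
convolutions.

Our method comes from pathwise martingale inequalities \cite{BS} and their
relation to regret bounds in sequential prediction \cite{RS}. For a Euclidean
ball of decisions, the full-matrix AdaGrad algorithm \cite{DHS} has regret of
order $\operatorname{tr}(\sum_i\xi_i\xi_i^{\mathsf T})^{1/2}$.
Theorem~\ref{thm:pathwise} is a bound of this kind with no ambient Euclidean
structure. Regret bounds independent of the number of experts are known for
bounded losses of low rank \cite{HKLM,KL} or with a small cover \cite{CM}.
They use a bound on each loss and depend on the number of rounds.

Several devices in the proof are borrowed. Regularized leaders and
log-determinant potentials are standard \cite{CL}. Selecting points by their
least-squares residual is familiar from kernel methods \cite{EMM}. Comparing a
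greedy selection with widths through a determinant is an idea of DeVore,
Petrova and Wojtaszczyk \cite{DPW}. The second-order correction to exponential
weights is as in \cite{CMS}. Our examples build on the tree in
\cite[Appendix~A]{BL}.

\subsection{The contribution of this paper}

Theorem~\ref{thm:main} proves \eqref{eq:question} for all families of $m$ real
martingales, with
\[
 \Psi(d)=C\sum_{n\le\log_2m}w_n(d).
\]
Theorem~\ref{thm:lower} shows that every valid intrinsic functional is at
least a constant times this one, at every Euclidean set with at most $m/2$
points. If the bound must hold for all $m$, the smallest intrinsic functional
is therefore $\sum_{n\ge1}w_n(d)$, up to a numerical factor.

The new step is the construction of a predictable quadratic form on $\R^T$. It
is assembled from least-squares residuals at all dyadic scales. This form can
decrease in time, but its total decrease is controlled by the terminal widths.
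It takes the place of the smooth norm that $\ell^\infty_m$ lacks.

\section{Setting, notation and the main theorems}\label{sec:setting}

\subsection{The realized metric and its widths}

Let $(M_s(t))_{s\ge0}$, $t\in T$, be real c\`adl\`ag local martingales for one
filtration, with $M_0(t)=0$. Discrete-time martingales are included. We assume
that
\[
 d(t,u)=[M(t)-M(u)]_\infty^{1/2}
\]
is almost surely finite. Matrices of quadratic covariations are positive
semidefinite. Hence $d$ is \emph{Euclidean}: for almost every outcome there are
points $x_t$ in a Euclidean space with $d(t,u)=|x_t-x_u|$.

\begin{definition}[The width sum]
For a Euclidean pseudometric $d$ and $n\ge1$, put
\begin{equation}\label{eq:widths}
 w_n(d)=\inf_{\dim V<n}\ \max_t\dist(x_t,V),\qquad
 \W_m(d)=\sum_{n=1}^{\lfloor\log_2m\rfloor}w_n(d),
\end{equation}
where $V$ runs over affine subspaces. We use the same notation $w_n(S)$,
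$\W_m(S)$ for a finite subset $S$ of a Euclidean space.
\end{definition}

The points $x_t$ are determined by $d$ up to an isometry, so the widths are
intrinsic. They are nonincreasing in $n$, and $\Delta_d\le2w_1(d)$. They are
continuous in $d$, since the points can be taken as the columns of the square
root of a Gram matrix. Finally, if $d^2=d'^2+d''^2$ with $d',d''$ Euclidean,
then
\begin{equation}\label{eq:monotone}
 w_n(d')\le w_n(d),
\end{equation}
because a configuration for $d'$ is an orthogonal projection of one for $d$.
Thus stopping or restarting the martingales can only reduce the widths.

\begin{remark}[Optional and predictable square functions]\label{rem:gauss}
We use the optional bracket, which is what allows arbitrary jumps. The real
model of \cite{BL} is also covered. Let $f_j(t)=\sum_{i\le j}A_i(t)\gamma_i$,
with predictable coefficients and standard Gaussian innovations. The Brownian
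interpolation of \cite[Section~3.3]{BL} embeds it in a continuous family with
$d(t,u)^2=\sum_i|A_i(t)-A_i(u)|^2$. For such sums $d$ always means this
predictable metric.
\end{remark}

\subsection{The bound and its optimality}

\begin{theorem}[Width inequality]\label{thm:main}
There is a numerical constant $C$ such that, for every family as above and
every $1\le p<\infty$,
\begin{equation}\label{eq:main}
 \Big\|\sup_{s\ge0}\osc_TM_s\Big\|_{L^p}\le Cp\norm{\W_m(d)}_{L^p}.
\end{equation}
\end{theorem}

For $m=2$ this is the upper BDG inequality. For large $m$, the sum can always
be enlarged to $\sum_{n\ge1}w_n(d)$, which does not involve $m$.

\begin{theorem}[Optimality for each geometry]\label{thm:lower}
Let $S$ be a subset of a Euclidean space with $2\le|S|\le m/2$. There are $m$
martingales $M(t)$ of integrable variation, starting at zero, and a random
surjection $\pi:T\to S$, such that
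\[
 d(t,u)=|\pi(t)-\pi(u)|\quad\text{for all }t,u\text{ almost surely},
 \qquad
 \E\max_tM_\infty(t)\ge\tfrac14\W_m(S).
\]
\end{theorem}

Together, the theorems show that the largest expected supremum of $m$
martingales with realized space $S$ is comparable to $\W_m(S)$.
Theorem~\ref{thm:main} will follow from a statement with no probability in it.

\begin{theorem}[Deterministic form]\label{thm:pathwise}
Fix $t_0\in T$. There are Borel maps
$\mu_i=\mu_i(\xi_1,\ldots,\xi_{i-1})\in\Prob(T)$, $i\ge1$, with the following
property. Let $\xi_1,\ldots,\xi_N\in\R^T$ vanish at $t_0$, and put
\[
 f_j=\sum_{i\le j}\xi_i,\qquad z_i=\ip{\xi_i}{\mu_i},\qquad
 d(t,u)^2=\sum_{i\le N}(\xi_i(t)-\xi_i(u))^2.
\]
Then, for every $j\le N$,
\begin{equation}\label{eq:pathwise}
 \max_tf_j(t)+\frac1{\Delta_d}\sum_{i\le j}z_i^2
 \le\sum_{i\le j}z_i+C\,\W_m(d).
\end{equation}
\end{theorem}

Here and below $0/0=0$. In this statement the averaging measure moves with the
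increments, using only their past.

\begin{orientation}
\textbf{Proof map.}
Section~\ref{sec:algebra} relates least-squares residuals to determinants, and
determinants to widths. Section~\ref{sec:scales} selects indices at every
scale and builds a quadratic form that controls the next increment.
Section~\ref{sec:moments} uses this form to define the measures $\mu_i$, and
then takes expectations.
\end{orientation}

\section{The algebraic input: residuals and determinants}\label{sec:algebra}

Until Section~\ref{subsec:expect} we work with the deterministic sequence of
Theorem~\ref{thm:pathwise}. Put
\[
 q_j(v)=\sum_{i\le j}\ip{\xi_i}{v}^2\quad(v\in\R^T),\qquad
 \sigma_j=\max_tq_j(e_t)^{1/2}.
\]
The points $x_t=(\xi_i(t))_{i\le N}$ realize $d$. Define $a_n$ as $w_n$ in
\eqref{eq:widths}, but with linear subspaces. Since $x_{t_0}=0$, translating an
affine subspace to the origin gives
\begin{equation}\label{eq:linear}
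 a_n\le2w_n(d),\qquad \sigma_N=a_1\le\Delta_d.
\end{equation}

\subsection{Adding an index and adding an increment}

Fix $D\subset T$ and $r>0$, and regard $\R^D$ as the vectors in $\R^T$
supported on $D$. Define the residual
\begin{equation}\label{eq:residual}
 \ell_j(v)=\ell_j(v;D,r)=\min_{c\in\R^D}\big\{r^{-2}q_j(v-c)+|c|^2\big\}.
\end{equation}
The minimizer $c_j(v)$ is unique and linear in $v$, and $\ell_j$ is a positive
semidefinite quadratic form. The choices $c=0$ and $c=e_t$ give
\begin{equation}\label{eq:trivial}
 \ell_j(v)\le r^{-2}q_j(v),\qquad \ell_j(e_t)\le1\quad\text{if }t\in D.
\end{equation}
Let $G_j=G_j(D,r)$ be the matrix of the form $r^{-2}q_j(c)+|c|^2$ on $\R^D$.
If $D$ is empty, its determinant is $1$.

\begin{lemma}[Two update formulas]\label{lem:update}
If $t\notin D$, then
\begin{equation}\label{eq:addindex}
 \det G_j(D\cup\{t\},r)=\big(1+\ell_j(e_t)\big)\det G_j(D,r).
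\end{equation}
If $g=r^{-1}\xi_j|_D$ and $h=\ip{G_{j-1}^{-1}g}{g}$, then
\begin{equation}\label{eq:addtime}
 \det G_j=(1+h)\det G_{j-1},\qquad
 \ell_j(v)=\ell_{j-1}(v)+\frac{\ip{\xi_j}{v-c_{j-1}(v)}^2}{r^2(1+h)}.
\end{equation}
\end{lemma}

\begin{proof}
The ratio of the determinants in \eqref{eq:addindex} is a Schur complement. It
equals the minimum of the larger form over the vectors $e_t-c$, $c\in\R^D$,
and this minimum is $1+\ell_j(e_t)$.

Since $G_j=G_{j-1}+gg^{\mathsf T}$, the first identity in \eqref{eq:addtime}
holds. For the second, write $c=c_{j-1}(v)+u$ and
$b=r^{-1}\ip{\xi_j}{v-c_{j-1}(v)}$. The expression minimized in
\eqref{eq:residual} becomes
\[
 \ell_{j-1}(v)+\ip{G_{j-1}u}{u}+(b-\ip gu)^2.
\]
Its minimum is attained at $u=bG_{j-1}^{-1}g/(1+h)$ and equals
$\ell_{j-1}(v)+b^2/(1+h)$.
\end{proof}

In particular, $\det G_j(D,r)$ is nondecreasing in $j$ and in $D$. It is
nonincreasing in $r$.

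\subsection{Bounding a determinant by the widths}

Put $E(r)=\sum_{n\ge1}\log^+(18a_n/r)$.

\begin{lemma}[Determinant estimate]\label{lem:det}
For every $D\subset T$ and $r>0$,
\[
 \log\det G_N(D,r)\le\tfrac16|D|+4E(r).
\]
\end{lemma}

\begin{proof}
Let $n=|D|$, and let $\lambda_1\ge\cdots\ge\lambda_n$ be the eigenvalues of the
Gram matrix of $(x_t)_{t\in D}$. The singular value decomposition gives
\[
 \sum_{l\ge i}\lambda_l=\min_{\dim V<i}\sum_{t\in D}\dist(x_t,V)^2\le na_i^2,
\]
where $V$ is linear. Taking $i=\lceil l/2\rceil$ yields
$\lambda_l\le(2n/l)\,a_{\lceil l/2\rceil}^2$. For $u,v\ge0$ we have
$\log(1+uv)\le\log(1+u)+\log^+v\le\sqrt u+\log^+v$. Therefore
\[
 \sum_{l\le n}\log\Big(1+\frac{\lambda_l}{r^2}\Big)
 \le\sum_{l\le n}\frac1{18}\sqrt{\frac{2n}l}
   +2\sum_{l\le n}\log^+\frac{18a_{\lceil l/2\rceil}}r
 \le\frac{2\sqrt2}{18}\,n+4E(r).\qedhere
\]
\end{proof}

\section{Selecting indices at all scales}\label{sec:scales}

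\subsection{The selection rule}

Fix an ordering of $T$, and let $r_k=2^{-k}$ for $k\in\mathbb Z$. We construct
sets $D_j^k\subset T$ from $\xi_1,\ldots,\xi_j$. Start with $D_0^k=\emptyset$.

At step $j$, put $D_j^k=\emptyset$ if $r_k\ge\sigma_j$. Treat the other levels
in increasing order of $k$. Begin with $D=D_{j-1}^k\cup D_j^{k-1}$. As long as
some $t$ has $\ell_j(e_t;D,r_k)>1$, add the first such $t$ to $D$. We say that
this index is \emph{selected at level $k$}. By \eqref{eq:trivial} it was not
in $D$, so the procedure stops. The resulting set is $D_j^k$.

The sets increase in both $j$ and $k$. Write $\ell_j^k$, $c_j^k$ and $G_j^k$
for the objects of Section~\ref{sec:algebra} associated with $(D_j^k,r_k)$.
By construction $\ell_j^k(e_t)\le1$ for all $t$. Convexity then gives
\begin{equation}\label{eq:invariant}
 0\le\ell_j^k(\mu)\le\min\{1,\sigma_j^2/r_k^2\},\qquad\mu\in\Prob(T).
\end{equation}

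\begin{definition}[The accumulated cost]
With $J=\lfloor\log_2m\rfloor$, set
\[
 L_j^k=|D_j^k|+\log\det G_j^k,\qquad
 \Lambda_j^k=\begin{cases}L_j^k,&L_j^k\le J,\\ J+1,&L_j^k>J,\end{cases}
 \qquad \Lambda_j=\sum_{k\in\mathbb Z}r_k\Lambda_j^k.
\]
\end{definition}

Both $L_j^k$ and $\Lambda_j^k$ are nondecreasing in $j$ and $k$, and vanish
when $r_k\ge\sigma_j$. If $\sigma_j>0$, then some index with $q_j(e_t)>0$
belongs to $D_j^k$ for all large $k$. In that case $L_j^k\to\infty$ as
$k\to\infty$.

\subsection{The total cost is at most the width sum}

\begin{lemma}[Cost bound]\label{lem:cost}
One has $\Lambda_N\le C\,\W_m(d)$.
\end{lemma}

\begin{proof}
Let $P_k$ be the number of selections made at levels at most $k$ during all
$N$ steps. Then $|D_N^k|\le P_k$. By \eqref{eq:addindex}, each selection at
level $k$ at least doubles the determinant at that level, and no other
operation decreases it. Lemma~\ref{lem:det} gives
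\[
 (P_k-P_{k-1})\log2\le\log\det G_N^k\le\tfrac16P_k+4E(r_k).
\]
Thus $P_k-P_{k-1}\le\frac14P_k+6E(r_k)$, and
\begin{equation}\label{eq:recursion}
 P_k\le\tfrac43P_{k-1}+8E(r_k),\qquad L_N^k\le\tfrac76P_k+4E(r_k).
\end{equation}
Put
\[
 \Sigma_P=\sum_kr_k\min\{P_k,J\},\qquad
 \Sigma_E=\sum_kr_k\min\{E(r_k),J\}.
\]
Both sums are finite. Since $r_k=r_{k-1}/2$, the first inequality in
\eqref{eq:recursion} implies $\Sigma_P\le\frac23\Sigma_P+8\Sigma_E$, so
$\Sigma_P\le24\Sigma_E$. Also $\Lambda_N^k\le2\min\{L_N^k,J\}$. The second
inequality therefore gives $\Lambda_N\le64\Sigma_E$.

The function $E$ is nonincreasing. For $r\ge18a_{J+1}$ only its first $J$
terms can be nonzero, and $\int_0^\infty\log^+(b/r)\,dr=b$. Hence
\[
 \Sigma_E\le2\int_0^\infty\min\{E(r),J\}\,dr
 \le36Ja_{J+1}+36\sum_{n\le J}a_n\le72\sum_{n\le J}a_n.
\]
Now use \eqref{eq:linear}.
\end{proof}

\subsection{A quadratic form that controls the next increment}

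Call level $k$ \emph{active at step $j$} if $L_{j-1}^k\le J$. If a level is
active, so are all coarser ones. Define
\begin{equation}\label{eq:rho}
 \rho_{j-1}(v)=\sum_{k\text{ active at step }j}r_k\,\ell_{j-1}^k(v),\qquad
 \beta_j=3\inf\{r_k:k\text{ active at step }j\}.
\end{equation}
Both depend only on $\xi_1,\ldots,\xi_{j-1}$, so they are defined for
$j\le N+1$. Summing \eqref{eq:invariant} over $k$ shows that $\rho_j$ is a
finite positive semidefinite form, with
\begin{equation}\label{eq:rhobound}
 \rho_j(\mu)\le4\sigma_j,\qquad\mu\in\Prob(T).
\end{equation}
The sequence $\beta_j$ is nondecreasing, and $\beta_j=0$ exactly when
$\sigma_{j-1}=0$. If $\beta_{N+1}=3r_k$, then $\Lambda_N^{k+1}=J+1$. It follows
that
\begin{equation}\label{eq:beta}
 (J+1)\beta_{N+1}\le6\Lambda_N.
\end{equation}

\begin{proposition}[Decomposition of an increment]\label{prop:step}
Put $\delta_j=\Lambda_j-\Lambda_{j-1}$. There are vectors $\zeta_j\in\R^T$,
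Borel functions of $\xi_1,\ldots,\xi_j$, with
$\|\zeta_j\|_\infty\le\beta_j/2$ and
\begin{align}
 |\ip{\xi_j-\zeta_j}{v}|&\le\rho_{j-1}(v)+12\delta_j
   &&\text{if }\|v\|_1\le2,\label{eq:step1}\\
 \rho_{j-1}(\mu)&\le\rho_j(\mu)+2\delta_j
   &&\text{if }\mu\in\Prob(T),\label{eq:step2}\\
 \sum_{j\le N}\zeta_j(t)^2/\beta_j&\le3\Lambda_N
   &&\text{if }t\in T.\label{eq:step3}
\end{align}
\end{proposition}

\begin{proof}
If $\xi_j=0$, nothing changes at step $j$ and we take $\zeta_j=0$. Suppose
$\xi_j\ne0$. Write $\delta^k=\Lambda_j^k-\Lambda_{j-1}^k\ge0$, so that
$\delta_j=\sum_kr_k\delta^k$. Call level $k$ \emph{quiet} if it is active at
step $j$ and $\delta^k<1/2$.

\emph{Quiet levels.} At a quiet level, $L_j^k\le J$ and $D_j^k=D_{j-1}^k$,
since a failure of either would give $\delta^k\ge1$. So \eqref{eq:addtime}
applies, with a number $h=h_k$ satisfying $\log(1+h_k)=\delta^k$. Thus
$h_k\le2\delta^k<1$. The vector
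\[
 \eta^k(t)=\ip{\xi_j}{e_t-c_{j-1}^k(e_t)},\qquad t\in T,
\]
satisfies, by \eqref{eq:addtime} and \eqref{eq:invariant},
\begin{equation}\label{eq:eta}
 \eta^k(t)^2\le2r_k^2\big(\ell_j^k(e_t)-\ell_{j-1}^k(e_t)\big)\le2r_k^2.
\end{equation}
A quiet level remains active at step $j+1$, and its term in \eqref{eq:rho}
does not decrease. Any other active level contributes at most
$r_k\le2r_k\delta^k$ to $\rho_{j-1}(\mu)$. This proves \eqref{eq:step2}.

\emph{Telescoping through the quiet levels.} Let $K$ be the largest integer
such that all levels $k\le K$ are quiet. It exists because the levels with
$r_k\ge\sigma_j$ are quiet, while $L_j^k\to\infty$. Fix $v$, and abbreviate
$c^k=c_{j-1}^k(v)$ and $\ell^k=\ell_{j-1}^k(v)$. Since $c^k=0$ for all
sufficiently negative $k$,
\[
 \ip{\xi_j-\eta^K}{v}=\ip{\xi_j}{c^K}=\sum_{k\le K}\ip{\xi_j}{u^k},\qquad
 u^k=c^k-c^{k-1}.
\]
The sets are nested, so $u^k$ is supported on $D_{j-1}^k$. Using
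$u^k=(v-c^{k-1})-(v-c^k)$ and $r_{k-1}=2r_k$, we get
\[
 \ip{G_{j-1}^ku^k}{u^k}=r_k^{-2}q_{j-1}(u^k)+|u^k|^2\le2\ell^k+8\ell^{k-1}.
\]
The Cauchy--Schwarz inequality for $G_{j-1}^k$ now yields
\[
 |\ip{\xi_j}{u^k}|\le r_k\sqrt{h_k(2\ell^k+8\ell^{k-1})}
 \le\tfrac32r_kh_k+\tfrac13r_k\ell^k+\tfrac23r_{k-1}\ell^{k-1}.
\]
Summing over $k\le K$ gives
\begin{equation}\label{eq:telescope}
 |\ip{\xi_j-\eta^K}{v}|\le\rho_{j-1}(v)+3\sum_{k\le K}r_k\delta^k.
\end{equation}

\emph{The remainder.} If level $K+1$ is active, then $\delta^{K+1}\ge1/2$, and
we put $\zeta_j=0$. For $\|v\|_1\le2$, \eqref{eq:eta} gives
\[
 |\ip{\eta^K}{v}|\le4\sqrt2\,r_{K+1}\le12r_{K+1}\delta^{K+1}.
\]
If level $K+1$ is not active, then $\beta_j=3r_K$, and we put
$\zeta_j=\eta^K$. In this case
$\|\zeta_j\|_\infty\le\sqrt2r_K\le\beta_j/2$. In both cases
\eqref{eq:step1} follows from \eqref{eq:telescope}.

\emph{Summing the remainders.} Only steps of the second kind contribute to
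\eqref{eq:step3}. Consider those with $K=k$ for a fixed $k$. If there are any,
then $3r_k\le\beta_{N+1}$. By \eqref{eq:eta}, such a step contributes at most
$\frac23r_k(\ell_j^k(e_t)-\ell_{j-1}^k(e_t))$. While level $k$ is active, its
increasing set of indices has at most $J$ elements. So this set takes at most
$J+1$ values. While it is constant, $\ell_j^k(e_t)$ increases within $[0,1]$.
The sum in \eqref{eq:step3} is therefore at most
\[
 \tfrac23(J+1)\sum_{k:\,3r_k\le\beta_{N+1}}r_k
 \le\tfrac49(J+1)\beta_{N+1}\le3\Lambda_N,
\]
by \eqref{eq:beta}.
\end{proof}

\begin{orientation}
\textbf{What the selection achieves.}
The subspaces that realize the terminal widths are never used by the rule. They
enter only in Lemma~\ref{lem:det}, to bound its cost. Each increment is
controlled by a predictable form, up to a part of that cost and a small vector
$\zeta_j$. The vectors $\zeta_j$ will be handled by relative entropy, at the
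price $\beta_{N+1}\log m$.
\end{orientation}

\section{From a deterministic inequality to moments}\label{sec:moments}

\subsection{The predictable measures}

Write $\KL(\mu\|\nu)=\sum_t\mu(t)\log(\mu(t)/\nu(t))$. Powers and exponentials
of vectors are taken coordinatewise. If $\beta>0$,
$\|\zeta\|_\infty\le\beta/2$ and $\mu,\nu\in\Prob(T)$, then
\begin{equation}\label{eq:entropy}
 |\ip{\zeta}{\mu-\nu}|\le\beta\KL(\mu\|\nu)+\ip{\zeta^2}{\mu}/\beta.
\end{equation}
Indeed, let $x=\pm\zeta/\beta$. Jensen's inequality and the bound
$e^{x-x^2}\le1+x$ for $|x|\le1/2$ give
\[
 \ip{x-x^2}{\mu}\le\KL(\mu\|\nu)+\log\ip{e^{x-x^2}}{\nu}
 \le\KL(\mu\|\nu)+\ip x\nu.
\]

\begin{proof}[Proof of Theorem~\ref{thm:pathwise}]
Let $H(\mu)$ be the relative entropy of $\mu$ with respect to the uniform
measure. Then $0\le H\le\log m\le J+1$. On $\Prob(T)$ define
\begin{equation}\label{eq:objective}
 F_j(\mu)=\Big\langle f_j-\sum_{i\le j}\Big(\frac{\xi_i^2}{\sigma_i}
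       +\frac{3\zeta_i^2}{\beta_i}\Big),\,\mu\Big\rangle
       -3\rho_j(\mu)-3\beta_{j+1}H(\mu).
\end{equation}
If $\beta_j=0$, then $F_{j-1}=0$ and $\rho_{j-1}=0$, and we let $\mu_j$ be
uniform. Otherwise $F_{j-1}$ is strictly concave, and we let $\mu_j$ be its
maximizer. The entropy term forces $\mu_j$ to have full support. This defines
a Borel function of $\xi_1,\ldots,\xi_{j-1}$ that does not depend on $N$. By
\eqref{eq:monotone}, it is enough to prove \eqref{eq:pathwise} for $j=N$.

The derivative of $F_{j-1}$ along the simplex vanishes at $\mu_j$. Expanding
the quadratic and entropy terms about this point gives
\begin{equation}\label{eq:bregman}
 F_{j-1}(\mu)=F_{j-1}(\mu_j)-3\rho_{j-1}(\mu-\mu_j)-3\beta_j\KL(\mu\|\mu_j).
\end{equation}
Put $\psi_j(z)=z-z^2/\sigma_j$. From \eqref{eq:step2}, from
$\beta_{j+1}\ge\beta_j$, and from $\ip{\xi_j}{\mu}^2\le\ip{\xi_j^2}{\mu}$, we
obtain
\begin{equation}\label{eq:increase}
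 F_j(\mu)\le F_{j-1}(\mu)+\psi_j(\ip{\xi_j}{\mu})
       -3\ip{\zeta_j^2}{\mu}/\beta_j+6\delta_j.
\end{equation}
The function $\psi_j$ is $3$-Lipschitz on $[-\sigma_j,\sigma_j]$, and
$\|\xi_j\|_\infty\le\sigma_j$. Hence \eqref{eq:step1} and \eqref{eq:entropy}
give
\begin{align*}
 \psi_j(\ip{\xi_j}{\mu})-\psi_j(z_j)
 &\le3|\ip{\xi_j}{\mu-\mu_j}|\\
 &\le3\rho_{j-1}(\mu-\mu_j)+36\delta_j
     +3\beta_j\KL(\mu\|\mu_j)+3\ip{\zeta_j^2}{\mu}/\beta_j.
\end{align*}
Insert this and \eqref{eq:bregman} in \eqref{eq:increase}. All terms involving
$\mu$ cancel, leaving
\[
 \max F_j\le\max F_{j-1}+\psi_j(z_j)+42\delta_j.
\]
Since $F_0=0$, it follows that $F_N(e_t)\le\sum_j\psi_j(z_j)+42\Lambda_N$ for
every $t$.

It remains to estimate the terms subtracted in $F_N(e_t)$. Because
$\sigma_i\ge q_i(e_t)^{1/2}$,
\[
 \sum_{i\le N}\frac{\xi_i(t)^2}{\sigma_i}
 \le2\sum_{i\le N}\big(q_i(e_t)^{1/2}-q_{i-1}(e_t)^{1/2}\big)\le2\sigma_N.
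\]
By \eqref{eq:step3}, \eqref{eq:rhobound} and \eqref{eq:beta}, the other three
terms are at most $9\Lambda_N$, $12\sigma_N$ and $18\Lambda_N$. Thus
\[
 f_N(t)\le\sum_{j\le N}\Big(z_j-\frac{z_j^2}{\sigma_j}\Big)
          +69\Lambda_N+14\sigma_N.
\]
Lemma~\ref{lem:cost} and $\sigma_j\le\Delta_d\le2\W_m(d)$ finish the proof.
\end{proof}

\subsection{Taking expectations}\label{subsec:expect}

We use two classical results, both in \cite[Chapters~VI and~VII]{DM}. The first
is the scalar BDG inequality: for a real local martingale $Z$ with $Z_0=0$, the
quantities $\E\phi(\sup_s|Z_s|)$ and $\E\phi([Z]_\infty^{1/2})$ are comparable
for every convex moderate function $\phi$, including $\phi(x)=x$. The second is
the Garsia--Neveu lemma: if $0=Y_0\le Y_1\le\cdots\le Y_N$ is adapted and
\[
 \E[Y_N-Y_{j-1}\mid\F_j]\le\E[U\mid\F_j],\qquad1\le j\le N,
\]
then $\norm{Y_N}_{L^p}\le p\norm U_{L^p}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
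Subtracting $M(t_0)$ changes neither side, so assume $M(t_0)=0$. We may also
assume $\W_m(d)\in L^p$. Then $\Delta_d\in L^p$, and the scalar inequality
shows that each $M(t)$ is a martingale with maximal function in $L^p$.

\emph{Discrete time, $p=1$.} Let $(f_j)_{j\le N}$ be the family, and apply
Theorem~\ref{thm:pathwise} to its differences. The measures $\mu_i$ are
predictable, so $Z_j=\sum_{i\le j}z_i$ is a martingale. Since
$\max_tf_N(t)\ge0$, taking expectations in \eqref{eq:pathwise} gives
\[
 \E\big([Z]_N/\Delta_d\big)\le C\,\E\W_m(d).
\]
Now $2[Z]_N^{1/2}\le\Delta_d+[Z]_N/\Delta_d$. The scalar inequality therefore
yields $\E\max_j|Z_j|\le C\,\E\W_m(d)$. Using \eqref{eq:pathwise} again, and
repeating the argument for $-f$, we obtain
\begin{equation}\label{eq:L1}
 \E\max_j\osc_Tf_j\le C\,\E\W_m(d).
\end{equation}

\emph{Discrete time, all $p$.} Let $Y_j=\max_{i\le j}\osc_Tf_i$. Then
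\[
 Y_N-Y_{j-1}\le\Delta_d+\max_{i\ge j}\osc_T(f_i-f_j).
\]
Apply \eqref{eq:L1} to $(\ind_A(f_i-f_j))_{i\ge j}$ with $A\in\F_j$, and use
\eqref{eq:monotone}. This verifies the hypothesis of the Garsia--Neveu lemma
with $U=C\W_m(d)$, and proves \eqref{eq:main}.

\emph{Continuous time.} Sample $M$ along the dyadic partitions of a bounded
interval $[0,s]$, and denote the resulting metrics by $d^{(n)}$. They converge
in probability to $d_s(t,u)=[M(t)-M(u)]_s^{1/2}$. Hence
$\W_m(d^{(n)})\to\W_m(d_s)$ in probability.

By the de la Vall\'ee Poussin criterion, there is a convex moderate $\phi$ with
$\phi(x)/x^p\to\infty$ and $\E\phi(\sup_r\osc_TM_r)<\infty$. The scalar
inequality, applied to each of the finitely many pairs, bounds
$\E\phi(\Delta_{d^{(n)}})$ uniformly in $n$. Since
$\W_m(d^{(n)})\le J\Delta_{d^{(n)}}$, the convergence holds in $L^p$. Right
continuity and monotone convergence give \eqref{eq:main} on $[0,s]$. Finally,
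use \eqref{eq:monotone} and let $s\to\infty$.
\end{proof}

\section{Why no smaller intrinsic functional exists}\label{sec:lower}

The construction discloses a random labelling of $S$ one coordinate at a time.
Each disclosure is a jump. The compensating drift has no quadratic variation,
and there is one index that receives a positive drift at every relevant stage
and never jumps.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Translate $S$ so that $0\in S$, and let $n$ be the dimension of its span.
Choose $y_1,\ldots,y_n\in S$ successively, with $y_i$ at maximal distance $g_i$
from $V_{i-1}=\operatorname{span}(y_1,\ldots,y_{i-1})$. Then $g_i\ge w_i(S)$.
Let $v_1,\ldots,v_n$ be the Gram--Schmidt basis, so that $\ip{y_i}{v_i}=g_i$
and $v_i\perp V_{i-1}$.

\emph{The labelling.} Since $m\ge4$, we have $J\ge2$. Put $b=\min\{n,J-1\}$,
and write $T=\{0,1\}^b\sqcup T'$. Then $|T'|\ge m/2\ge|S|$. On $T'$, let $\pi$
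be any fixed surjection onto $S$. Let $\varepsilon$ be uniform on $\{0,1\}^b$.
Set $\pi(\varepsilon)=0$. For the other $t\in\{0,1\}^b$, set
\[
 \pi(t)=y_i,\qquad i=\max\{l:t_l\ne\varepsilon_l\}.
\]
Define $\eta_i\in\R^T$ by $\eta_i(t)=\ip{\pi(t)}{v_i}$. For $i>b$ this vector
is deterministic. For $i\le b$ it is determined by $(\varepsilon_l)_{l\ge i}$.
Indeed, if $t$ differs from $\varepsilon$ at a position above $i$, then these
bits determine $\pi(t)$. Otherwise,
\begin{equation}\label{eq:alive}
 \eta_i(t)=g_i\ind_{\{t_i\ne\varepsilon_i\}}.
\end{equation}
Let $\bar\eta_i=\E[\eta_i\mid(\varepsilon_l)_{l>i}]$.

\emph{The martingale.} Take independent standard exponential variables
$\tau_1,\ldots,\tau_n$, independent of $\varepsilon$. Run $n$ stages in the
order $i=n,\ldots,1$, with stage $i$ lasting for time $\tau_i$. During stage
$i$, the vector $M$ moves with constant velocity $\bar\eta_i$. At the end of
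the stage, the bit $\varepsilon_i$ is disclosed if $i\le b$, and $M$ jumps by
$-\eta_i$. After the last stage $M$ is constant.

In the filtration generated by these events, stage $i$ ends at rate one and
its jump has conditional mean $-\bar\eta_i$. So $M$ is a compensated marked
point process, and hence a martingale of integrable variation. Its quadratic
variation comes from the jumps alone:
\[
 [M(t)-M(u)]_\infty=\sum_{i\le n}(\eta_i(t)-\eta_i(u))^2=|\pi(t)-\pi(u)|^2.
\]

\emph{The supremum.} At the index $t=\varepsilon$ all jumps vanish. By
\eqref{eq:alive}, the velocity there is $g_i/2$ for $i\le b$, and it is zero
for $i>b$. Consequently,
\[
 \E\max_tM_\infty(t)\ge\frac12\sum_{i\le b}g_i
 \ge\frac12\sum_{i\le J-1}w_i(S)\ge\frac14\W_m(S).
\]
We used that $w_i(S)=0$ for $i>n$ and that the widths are nonincreasing.
\end{proof}

\section{Consequences of estimating the widths}\label{sec:consequences}

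\subsection{Realized covering numbers}

Let $N(d,r)$ be the least number of closed $d$-balls of radius $r$ that cover
$T$.

\begin{corollary}[Entropy bound without a fixed measure]\label{cor:entropy}
Under the assumptions of Theorem~\ref{thm:main},
\begin{equation}\label{eq:cover}
 \Big\|\sup_s\osc_TM_s\Big\|_{L^p}
 \le Cp\,\Big\|\int_0^{\Delta_d}\min\{N(d,r),\log_2m\}\,dr\Big\|_{L^p}.
\end{equation}
\end{corollary}

\begin{proof}
The affine span of $n$ centers has dimension less than $n$. So $w_n(d)\le r$
whenever $n\ge N(d,r)$. Now write
$\W_m(d)=\int_0^{\Delta_d}|\{n\le J:w_n(d)>r\}|\,dr$.
\end{proof}

For example, suppose $\Delta_d\le1$ and $N(d,r)\le Ar^{-q}$ for $0<r\le1$,
almost surely. Up to a factor depending on $A$ and $q$, the expected
oscillation is at most
\begin{equation}\label{eq:rates}
 1\quad(q<1),\qquad \log\log(4m)\quad(q=1),\qquad(\log m)^{1-1/q}\quad(q>1).
\end{equation}
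For $0<q<2$, predictable Gaussian sums attain these orders, by
Proposition~\ref{prop:gauss}. Thus the critical dimension of a realized metric
is one. For a Gaussian process, Dudley's integral gives a bound independent of
$m$ for every finite $q$.

\begin{example}[Smoothness after an anticipating change of parameter]
Suppose $d(t,u)=|F(\phi(t))-F(\phi(u))|$, where $\phi:T\to[0,1]^k$ and $F$ maps
$[0,1]^k$ into a Hilbert space. Both maps may depend on the whole outcome.
Assume $\|F\|_{C^\alpha}\le A$ for a random variable $A$. Taylor approximation
on a grid of cubes gives $w_n(d)\le C_{\alpha,k}An^{-\alpha/k}$. For
$\alpha>k$ we conclude that
\[
 \Big\|\sup_s\osc_TM_s\Big\|_{L^p}\le C_{\alpha,k}\,p\norm A_{L^p},
\]
independently of $m$. No such bound holds for $\alpha<k$. Indeed, a sum of $n$
disjointly supported bumps with bounded $C^\alpha$ norm can have in its range
$0$ and $n$ orthogonal vectors of length $n^{-\alpha/k}$. The widths of this
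set add up to at least $cn^{1-\alpha/k}$, and Theorem~\ref{thm:lower} applies.
\end{example}

\subsection{Martingales in an arbitrary Banach space}

For an operator $R$ between real Banach spaces, let
\[
 a_n(R)=\inf\{\|R-R'\|:\operatorname{rank}R'<n\},\qquad
 \mathcal A(R)=\sum_{n\ge1}a_n(R).
\]
Between Hilbert spaces, $\mathcal A$ is the trace norm. Suppose $R$ maps a
Hilbert space into $X$. Let $T$ be a finite subset of the unit ball of $X^*$,
and put $d(t,u)=|R^*t-R^*u|$. Each $R^*t$ lies within $\|R-R'\|$ of the range
of $R'^*$. Therefore
\begin{equation}\label{eq:ideal}
 w_n(d)\le a_n(R),\qquad\W_m(d)\le\mathcal A(R).
\end{equation}

\begin{corollary}[An upper BDG inequality in every Banach space]\label{cor:banach}
Let $(f_j)_{j\le N}$ be a martingale in a real Banach space $X$, with $f_0=0$
and differences $\xi_i$. Define the random operator $R:\ell^2_N\to X$ by
$Rh=\sum_ih_i\xi_i$. Then, for $1\le p<\infty$,
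\[
 \Big\|\max_j\|f_j\|_X\Big\|_{L^p}\le Cp\norm{\mathcal A(R)}_{L^p},
\]
with $C$ independent of $X$ and $N$.
\end{corollary}

\begin{proof}
We may take $X$ separable. Apply Theorem~\ref{thm:main} and \eqref{eq:ideal} to
$\ip{f_j}{t}$, $t\in T$, and let $T\ni0$ increase to a countable norming set.
\end{proof}

\subsection{The It\^o integral}

Let $B$ be a cylindrical Brownian motion on a separable Hilbert space
$\mathcal H$. Let $X$ be a separable real Banach space. Consider a process
$\Phi_s\in\mathcal L(\mathcal H,X)$, $0\le s\le1$, such that $\Phi^*x^*$ is
progressively measurable for each $x^*\in X^*$. As in \cite{NVW}, we say that
$\Phi$ \emph{represents} a random bounded operator
$R:L^2(0,1;\mathcal H)\to X$ if, almost surely, $R^*x^*=\Phi^*x^*$ for all
$x^*$.

\begin{corollary}[Integration without a geometric assumption]\label{cor:ito}
If $\Phi$ represents $R$ and $\mathcal A(R)<\infty$ almost surely, then there
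is a continuous adapted $X$-valued process $I$ such that, for each $x^*$,
\[
 \ip{I_s}{x^*}=\int_0^s\Phi_r^*x^*\,dB_r\quad\text{almost surely}.
\]
Moreover, $\|\sup_s\|I_s\|_X\|_{L^p}\le Cp\norm{\mathcal A(R)}_{L^p}$ for
$1\le p<\infty$.
\end{corollary}

\begin{proof}
For a finite continuous family, $s\mapsto\W_m(d_s)$ is continuous and adapted.
Stop when it reaches $\delta$, and apply Theorem~\ref{thm:main} with $p=1$.
Passing to a norming set as above, we see that whenever $I$ exists,
\begin{equation}\label{eq:prob}
 \Pp\Big\{\sup_s\|I_s\|>x\Big\}\le\frac{C\delta}x+\Pp\{\mathcal A(R)\ge\delta\},
 \qquad x,\delta>0.
\end{equation}

Embed $X$ isometrically in $C[0,1]$. Let $Q_k$ be finite-rank contractions on
$C[0,1]$ converging strongly to the identity. The integrals $I^{(k)}$ of
$Q_k\Phi$ exist because they are finite-dimensional. The operator $R$ is
compact, so $\|Q_kR-R\|\to0$ almost surely. Also
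\[
 a_n(Q_kR-Q_lR)\le\min\{2a_n(R),\|Q_kR-Q_lR\|\}.
\]
Dominated convergence gives $\mathcal A(Q_kR-Q_lR)\to0$ almost surely as
$k,l\to\infty$. By \eqref{eq:prob}, the processes $I^{(k)}$ converge uniformly
in probability to a continuous process $I$.

For $y^*\in C[0,1]^*$ we have $R^*Q_k^*y^*\to R^*y^*$ in $L^2(0,1;\mathcal H)$
almost surely. Hence $\ip{I}{y^*}=\int\Phi^*y^*\,dB$. In particular, $I$ is
annihilated by each $y^*$ that vanishes on $X$. Countably many such functionals
define $X$, so $I$ takes values in $X$. The moment bound follows as in
Corollary~\ref{cor:banach}.
\end{proof}

The exponent one cannot be raised. Example~\ref{ex:ito} gives an integrand with
$a_n(R)\le C/(n\log(n+1))$ almost surely that has no integral.

\section{What is established, and what remains open}\label{sec:status}

Theorems~\ref{thm:main} and~\ref{thm:lower} identify, up to numerical
constants, the best intrinsic functional in \eqref{eq:question} for the class
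of all real martingale families. For a fixed number $m$ of indices, the
identification holds at realized spaces with at most $m/2$ points. It is a
statement about the worst family with a given geometry. An individual family
can have a much smaller supremum.

The extremal families of Theorem~\ref{thm:lower} have jumps and have distinct
indices at distance zero. For continuous martingales we prove sharpness only
along the regular width sequences of Proposition~\ref{prop:gauss}. Some
restriction is necessary. When all nonzero distances equal one and there are
many points, $\W_m$ is of order $\log m$, whereas \eqref{eq:BL} gives
$\sqrt{\log m}$. The exact intrinsic functional for continuous martingales, at
every geometry, is not determined here. We have also made no attempt to
optimize the numerical constants.

\appendix
\section{Why the exponent one persists for Gaussian noise}\label{app:gauss}

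We put weights on the tree of \cite[Appendix~A]{BL}. Call a nonincreasing
positive sequence $(s_n)$ \emph{$K$-regular} if
\[
 \sum_{i\ge n}s_i^2\le K^2ns_n^2,\qquad n\ge1.
\]
Examples are $n^{-\alpha}$ with $\alpha>1/2$, and $1/(n\log(n+1))$.

\begin{proposition}[Sharpness for Gaussian sums]\label{prop:gauss}
Let $(s_n)$ be $K$-regular and $m\ge2$. There is a family of $m$ predictable
Gaussian sums with
\[
 \E\max_tf_J(t)=\sqrt{2/\pi}\,\sum_{n\le J}s_n
\]
such that, almost surely and for all $n\ge1$,
\[
 w_{2n-1}(d)\le(1+K)s_n,\qquad N\big(d,2(1+K)s_n\big)\le2n-1.
\]
In particular, $\W_m(d)\le C(1+K)\,\E\max_tf_J(t)$ almost surely.
\end{proposition}

\begin{proof}
Take $T=\{-1,1\}^J$, repeating one index if $m>2^J$. With independent standard
Gaussians $\gamma_i$, put
\begin{equation}\label{eq:tree}
 A_i(t)=s_it_i\prod_{l<i}\ind_{\{t_l=\operatorname{sgn}\gamma_l\}},\qquad
 f_j(t)=\sum_{i\le j}A_i(t)\gamma_i.
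\end{equation}
The maximum of $f_J$ is $\sum_{i\le J}s_i|\gamma_i|$.

Let $u_j=(s_1,\ldots,s_j,0,\ldots)$, and let $e_j$ be the coordinate vectors.
After changing the signs of the axes, the vectors $(A_i(t))_i$ are $u_J$ and
$u_{j-1}-s_je_j$, $1\le j\le J$. Both estimates are trivial for $n>J+1$, so
let $n\le J+1$. The $n-1$ vectors with $j<n$ lie in
$V=\operatorname{span}(e_1,\ldots,e_{n-1})$. Each of the others is within $s_n$
of some $u_j$ with $j\ge n-1$.

For $j\ge n-1$, put $\theta_j=\sum_{n\le i\le j}s_i^2$. Then
$|u_j-u_l|^2=|\theta_j-\theta_l|$ and $0\le\theta_j\le K^2ns_n^2$. Divide this
range into $n$ intervals of length $K^2s_n^2$. From each interval that contains
some $\theta_j$, choose one corresponding $u_j$, taking $u_{n-1}\in V$ for the
first. Every vector not yet accounted for is within $(1+K)s_n$ of one of these
at most $n$ points. Together with $V$, they span a space of dimension at most
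$2n-2$. This proves both estimates.
\end{proof}

Taking $s_n=cn^{-1/q}$ gives the orders in \eqref{eq:rates} for $0<q<2$.

\begin{example}[Failure just beyond summability]\label{ex:ito}
Let $(s_n)$ be $K$-regular with $\sum_ns_n=\infty$, and let
$X=C(\{-1,1\}^{\mathbb N})$. Split $[0,1)$ into consecutive intervals $U_i$ of
length $2^{-i}$. For a real Brownian motion $B$, put
$\gamma_i=2^{i/2}\int_{U_i}dB$. Formula \eqref{eq:tree} defines $A_i\in X$ with
$\|A_i\|=s_i$. Set $\Phi=2^{i/2}A_i$ on $U_i$.

This process is adapted, and $\int_0^1\|\Phi_s\|^2ds=\sum_is_i^2<\infty$. So it
represents an operator $R$. The preceding proof, with $J=\infty$, gives a
linear subspace of dimension at most $2n-2$ within $(1+K)s_n$ of every vector
$(A_i(t))_i$. Composing $R$ with the corresponding orthogonal projection shows
that $a_{2n-1}(R)\le(1+K)s_n$.

Suppose the integral $I_1$ existed in $X$. Almost surely, we would have
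$I_1(t)=\sum_iA_i(t)\gamma_i$ for all of the countably many eventually constant
sequences $t$. For each $n$, one of these first differs from
$(\operatorname{sgn}\gamma_i)$ at position $n$. Hence
\[
 \|I_1\|\ge\sum_{i<n}s_i|\gamma_i|-s_n|\gamma_n|\qquad\text{for every }n.
\]
Since $\sum_is_i=\infty$ and $\sum_is_i^2<\infty$, the right-hand side tends to
infinity almost surely. Thus $\Phi$ has no $X$-valued integral.
\end{example}

\end{document}
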